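# A short proof of the PLUGIn recovery guarantee for inverting generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of a latent vector $x^*$ from a noisy output $\mathcal G(x^*)+\epsilon$ of a $d$-layer ReLU network with Gaussian weights. Joshi, Li, Plan and Yılmaz proved that their PLUGIn iteration approaches $x^*$ at a geometric rate, down to an error of order $2^d\sqrt{n_0/n_d}\,\|\epsilon\|$, when the widths satisfy $n_i\gtrsim 5^in_0$ up to logarithmic factors. Their proof counts the linear pieces of each layer and applies generic chaining on every piece. We give a short elementary proof of the same theorem, with the same error constants and a smaller failure probability. We follow two fixed inputs through the whole network, bound one moment of the outcome, and then apply a net argument in the latent space. The only concentration result used is Bernstein's inequality for real random variables. Since no linear pieces are counted, the logarithmic factors disappear from the width condition.

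## 1 Introduction

We study the problem of estimating a vector $x^*\in\mathbb R^{n_0}$ from

$$y=\mathcal G(x^*)+\epsilon,\qquad \mathcal G(x)=\sigma(A_d\,\sigma(A_{d-1}\cdots\sigma(A_1x)\cdots)). \tag{1}$$

Here the weights $A_i\in\mathbb R^{n_i\times n_{i-1}}$ are known, $\sigma(t)=\max(t,0)$ acts entrywise, and $\epsilon\in\mathbb R^{n_d}$ is noise.

This problem arises when a generative network serves as a signal prior, as in compressive sensing [2] and denoising [4]. The least squares objective is non-convex, but gradient methods provably succeed when the weights are Gaussian and each layer is sufficiently wider than the one before [3, 4, 5].

Joshi, Li, Plan and Yılmaz [1] proposed the iteration

$$\textbf{PLUGIn:}\qquad x^{k+1}=x^k-\eta A_1^\intercal A_2^\intercal\cdots A_d^\intercal\big(\mathcal G(x^k)-y\big), \tag{2}$$

and proved that it converges even when some layers contract. They extended the result to compressive measurements in [6], and Li's thesis [7] also treats the inversion problem. Cocola [8] later allowed contractive layers in the analysis of a subgradient method, with widths polynomial in $d$, again by counting linear pieces. Matzberger and Prochno [9] use Cocola's condition in their study of the optimal error under worst-case noise.

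The difficulty in analyzing (2) is that $x^k$ depends on the weights, so the estimates must be uniform over a ball. In [1], uniformity is established anew at each layer, over the outputs of the preceding layers. These outputs lie in a large random union of subspaces, and most of the proof is devoted to this set.

In this paper we reverse the order of the argument. We pass through all the layers with the inputs held fixed, and take a supremum only at the end, over a Euclidean ball in $\mathbb R^{n_0}$. Our contributions are the following.

1. We prove the main theorem of [1] in full from Bernstein's inequality, the moments of a chi-squared variable, and the covering number of a ball.
2. The proof needs only that $\sum_i2^i\sqrt{n_0/n_i}$ is small. In particular, $n_i\ge C5^in_0$ suffices, with no logarithms.

Several ingredients come from earlier work. We keep two ideas of [1]: a telescoping sum over the layers, and an induction along a deterministic sequence of radii. The expectation identity behind the algorithm is familiar from single-index models [10]. Nets in the latent space appear in [2]. Our Lemma 1 is a quantitative case of Kolmogorov's continuity criterion (see [11, Chapter 11]), which has been applied to random networks in the study of wide limits [12, 13]. We prove it directly, by the absorption argument commonly used for operator norms [14, Lemma 4.4.1].

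**Organization of the paper**: Section 2 states the theorem and Section 3 explains the argument. Section 4 discusses extensions and limitations. The complete proof is in Appendices A–C.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(z,r)$ for the closed ball with centre $z$ and radius $r$. For a random vector or scalar $X$, put $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The oscillation of a continuous map $f$ on a ball is

$$\omega_f(z,r)=\sup_{x\in\mathbb B(z,r)}\|f(x)-f(z)\|.$$

Let $\mathcal G_i$ be the network formed by the first $i$ layers, and let $\tilde A_i=A_i\cdots A_1$. Both $\mathcal G_0$ and $\tilde A_0$ are the identity. The letters $c,C$ denote positive absolute constants, whose values are fixed when they carry a subscript.

## 2 Main Results

Fix $x^*\in\mathbb R^{n_0}$ and let $y$ be given by (1). Our assumptions are those of [1], except that the third is weaker.

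A1. The activation $\sigma$ is ReLU in every layer.

A2. The matrices $A_1,\dots,A_d$ are independent, and the entries of $A_i$ are i.i.d. $\mathcal N(0,1/n_i)$.

A3′. For a sufficiently small absolute constant $c_0\in(0,1)$,

$$\delta:=\sum_{i=1}^d2^i\sqrt{n_0/n_i}\le c_0.$$

A4. The noise $\epsilon$ is deterministic, or random and independent of the weights.

**Theorem 1.** *Assume A1, A2, A3′ and A4. Fix $R>0$, an integer $k\ge0$ and $\theta\in(0,\frac43)$, and put $\alpha=|1-\theta|+\frac\theta2<1$. With probability at least $1-2(k+1)2^{-20n_0}$, for every $x^0\in\mathbb B(x^*,R)$ and every $0\le j\le k$, the iterates (2) with $\eta=\theta2^d$ satisfy*

$$\|x^j-x^*\|\le\alpha^jR+\frac{15\theta}{1-\alpha}\,2^d\sqrt{n_0/n_d}\,\|\epsilon\|,$$

$$\|\mathcal G(x^j)-\mathcal G(x^*)\|\le3\alpha^jR+\frac{45\theta}{1-\alpha}\,2^d\sqrt{n_0/n_d}\,\|\epsilon\|.$$

The main theorem of [1] is the case $j=k$ of the following consequence.

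**Corollary 1** ([1, Theorem 1]). *In Theorem 1, replace A3′ by*

$$n_i\ge C_05^in_0\log\Big(\prod_{l=0}^{i-1}\frac{en_l}{n_0}\Big),\qquad 1\le i\le d, \tag{3}$$

*where $C_0$ is a sufficiently large absolute constant. Then both error bounds hold with probability at least $1-2(k+3)e^{-10n_0}$.*

*Proof.* Take $C_0\ge81/c_0^2$. By induction on $i$, the logarithm in (3) is at least $1$ and $n_i\ge C_05^in_0$. Thus $\delta\le C_0^{-1/2}\sum_{i\ge1}(2/\sqrt5)^i\le9C_0^{-1/2}\le c_0$. Finally, $2^{-20}<e^{-10}$. $\square$

**Remark 1** (Widths and initialization). Like (3), condition A3′ permits contractive layers. Unlike (3), it remains true when any single layer $i\ge1$ is widened. Theorem 1 covers all $x^0\in\mathbb B(x^*,R)$ on one event, so the starting point may depend on the weights.

**Remark 2** (Comparison to the earlier proof). We compare with [1], the only proof of the theorem that we have examined in full. We know of no simpler earlier one.

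| Task | Proof in [1] | Present proof |
|---|---|---|
| One layer, fixed vectors | Bernstein's inequality | Bernstein's inequality |
| Uniformity | Dirksen's mixed-tail generic chaining theorem [15], and entropy integrals for $\gamma_1$ and $\gamma_2$ | A net of mesh $1/10$ (Lemma 1) |
| Ranges of hidden layers | Counting cells of hyperplane arrangements, and a union bound over subspaces at each layer | Not needed |
| Reconstruction error | Gaussian concentration, the expected norm of a Gaussian matrix, and a union bound over pairs of subspaces | Chi-squared moments and Lemma 1 |
| Noise | Gaussian concentration, with a threshold for each layer | The same chi-squared moments |

## 3 Proof Outline

Define the random map

$$F(x)=x-2^d\tilde A_d^\intercal\mathcal G(x).$$

With $\eta=\theta2^d$, the iteration (2) becomes

$$x^{j+1}-x^*=(1-\theta)(x^j-x^*)+\theta\big(F(x^j)-F(x^*)\big)+\theta2^d\tilde A_d^\intercal\epsilon. \tag{4}$$

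The main task is therefore to show that, for each fixed $r$, we have $\omega_F(x^*,r)\le r/2$ with high probability.

**The Special Case**

Let $d=1$. For fixed $u,x,z$, the scalar $\langle u,F(x)-F(z)\rangle$ is an average of $n_1$ independent centred sub-exponential variables. For $p\le n_1$, its $L^p$ norm is at most $C\sqrt{p/n_1}\,\|u\|\|x-z\|$. When $p$ is a large multiple of the dimension, the next lemma turns such a bound into a uniform one.

**Lemma 1.** *Let $p\ge20n$, and let $f:\mathbb R^n\to\mathbb R^m$ be a random map whose Lipschitz constant $L$ satisfies $\mathbb EL^p<\infty$. Suppose that*

$$\|f(x)-f(z)\|_{L^p}\le K\|x-z\|\quad\text{for all fixed }x,z\in\mathbb R^n.$$

*Then $\|\omega_f(z,r)\|_{L^p}\le\frac43Kr$ for all fixed $z\in\mathbb R^n$ and $r>0$.*

We apply the lemma with $p=20n_0$, first in $u$ and then in $x$. Markov's inequality then gives a failure probability of $2^{-20n_0}$.

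**The General Case**

The domain of $F$ is $\mathbb R^{n_0}$ at every depth, and the size of $L$ does not enter the conclusion of Lemma 1. The second point is essential. The crude Lipschitz bound for $F$ is exponential in $d$, so a net fine enough to compensate for it would call for $n_1\gtrsim dn_0$, which (3) does not provide.

Depth therefore affects only the estimates at fixed points. These follow by conditioning on one layer at a time.

**Lemma 2.** *Assume A1, A2 and A3′, and let $p=20n_0$. For fixed $x,z\in\mathbb R^{n_0}$ and fixed $\epsilon\in\mathbb R^{n_d}$,*

*(a)* $\|\mathcal G(x)-\mathcal G(z)\|_{L^p}\le\frac98\|x-z\|$,

*(b)* $\|F(x)-F(z)\|_{L^p}\le\frac3{16}\|x-z\|$,

*(c)* $\|\tilde A_d^\intercal\epsilon\|_{L^p}\le6\sqrt{n_0/n_d}\,\|\epsilon\|$.

Lemmas 1 and 2 control every term of (4), and Theorem 1 follows by induction on $j$.

## 4 Final Remarks

The two extensions below are not used in the proof of Theorem 1.

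**Other positively homogeneous activations**

This extension was pointed out in [1]. Let $\sigma$ be positively homogeneous and $1$-Lipschitz, with $\lambda=\frac12(\sigma(1)-\sigma(-1))>0$. Then $\sigma(t)-\sigma(-t)=2\lambda t$, so Lemma 4 holds with $\lambda$ in place of $\frac12$. The rest of the proof is unchanged once $2^i$ and $2^d$ are replaced by $\lambda^{-i}$ and $\lambda^{-d}$ throughout.

**Slower growth of the widths**

For ReLU, it is enough that $\delta':=\sum_i2^{i/2}\sqrt{n_0/n_i}$ be below a small absolute constant. Indeed,

$$(\sigma(s)-\sigma(t))^2+(\sigma(-s)-\sigma(-t))^2\le(s-t)^2.$$

So for a standard Gaussian vector $g$ and $\|v-w\|=1$, the variable $X=(\sigma(\langle g,v\rangle)-\sigma(\langle g,w\rangle))^2$ has $\mathbb EX\le\frac12$ and $\mathbb Ee^{X/4}\le\sqrt2$. In the notation of Appendix C, inequality (5) now gives

$$\|b_i\|_{L^{2p}}^2\le\Big(\tfrac12+C_1\sqrt{p/n_i}\Big)\|b_{i-1}\|_{L^{2p}}^2,$$

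and hence $\|b_i\|_{L^{2p}}\le C2^{-i/2}\|x-z\|$. Using this in (8) replaces $\delta$ by $C\delta'$ in (9). The only other use of A3′ is the bound $\sum_i\sqrt{n_0/n_i}\le\frac1{20}$, which still holds. For example, $n_i\ge C3^in_0$ suffices.

**Limitations**

As in [1], the weights are Gaussian, $x^*$ is fixed before they are drawn, and the bound on the failure probability grows linearly in $k$. We control $\mathcal G$ only on the finitely many balls that the theorem requires. Thus we do not reprove the auxiliary global Lipschitz bound of [1, Lemma 8].

## A Two Moment Bounds for Gaussian Matrices

**Lemma 3.** *Let $B\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,s^2)$ entries, and let $v$ be a random vector independent of $B$. For every even integer $q\ge2$,*

$$\|Bv\|_{L^q}\le s\sqrt{m+q}\,\|v\|_{L^q}.$$

*Proof.* Given $v$, the variable $\|Bv\|^2$ has the law of $s^2\|v\|^2\chi_m^2$. Moreover, $\mathbb E(\chi_m^2)^{q/2}=m(m+2)\cdots(m+q-2)\le(m+q)^{q/2}$. $\square$

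We use Bernstein's inequality in the following form [14, Corollary 2.8.3 and Exercise 2.7.10]. Let $X_1,\dots,X_m$ be independent copies of a real variable $X$ with $\mathbb Ee^{|X|/4}\le2$, and let $Y=\frac1m\sum_lX_l-\mathbb EX$. Then

$$\mathbb P(|Y|\ge t)\le2e^{-cm\min(t^2,t)}\qquad\text{for all }t\ge0.$$

For even $p\ge2$, integration against $pt^{p-1}dt$ gives $\mathbb E|Y|^p\le2\,(p/2)!\,(cm)^{-p/2}+2\,p!\,(cm)^{-p}$. Hence there is an absolute constant $C_1\ge1$ such that

$$\|Y\|_{L^p}\le C_1\sqrt{p/m}\qquad\text{for even }p\text{ with }2\le p\le m. \tag{5}$$

**Lemma 4.** *Let $A\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $p$ be even with $2\le p\le m$. For fixed $a,v,w\in\mathbb R^n$,*

$$\big\|\langle Aa,\sigma(Av)-\sigma(Aw)\rangle-\tfrac12\langle a,v-w\rangle\big\|_{L^p}\le C_1\sqrt{p/m}\,\|a\|\|v-w\|.$$

*Proof.* The claim is trivial if $a=0$ or $v=w$. Otherwise, by positive homogeneity, we may assume $\|a\|=\|v-w\|=1$. The first inner product is the average of $m$ independent copies of

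$$X=\langle g,a\rangle\big(\sigma(\langle g,v\rangle)-\sigma(\langle g,w\rangle)\big),\qquad g\sim\mathcal N(0,I_n).$$

Since $g$ and $-g$ have the same law and $\sigma(t)-\sigma(-t)=t$,

$$2\,\mathbb E\,\langle g,a\rangle\sigma(\langle g,v\rangle)=\mathbb E\,\langle g,a\rangle\langle g,v\rangle=\langle a,v\rangle.$$

The same holds for $w$, so $\mathbb EX=\frac12\langle a,v-w\rangle$. As $\sigma$ is $1$-Lipschitz, $|X|\le\frac12\langle g,a\rangle^2+\frac12\langle g,v-w\rangle^2$. By convexity, $\mathbb Ee^{|X|/4}\le\mathbb Ee^{\chi_1^2/4}=\sqrt2$, and (5) applies. $\square$

## B Proof for Lemma 1

By volume comparison, a ball of radius $r$ in $\mathbb R^n$ is covered by at most $(1+2/t)^n$ balls of radius $tr$ whose centres lie in it [14, Corollary 4.2.13]. We take $t=1/10$.

*Proof of Lemma 1.* Define the number

$$S=\sup_{z\in\mathbb R^n,\ r>0}\frac{\|\omega_f(z,r)\|_{L^p}}{r}.$$

It is finite, because $S\le\|L\|_{L^p}$. Fix $z$ and $r$, and cover $\mathbb B(z,r)$ by $N\le21^n$ balls $\mathbb B(z_l,r/10)$ with deterministic centres $z_l\in\mathbb B(z,r)$. Then

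$$\omega_f(z,r)\le\max_{l\le N}Y_l,\qquad Y_l:=\|f(z_l)-f(z)\|+\omega_f(z_l,r/10).$$

Each $Y_l$ has $L^p$ norm at most $Kr+Sr/10$. Since $\max_lY_l^p\le\sum_lY_l^p$ and $N^{1/p}\le21^{1/20}<\frac76$, we obtain

$$\|\omega_f(z,r)\|_{L^p}\le\tfrac76\,(K+S/10)\,r.$$

Dividing by $r$ and taking the supremum gives $S\le\frac76(K+S/10)$. As $S$ is finite, $S\le\frac{70}{53}K\le\frac43K$. $\square$

## C Proof for Theorem 1

Throughout, $p=20n_0$ and $c_0=1/(50C_1)$. The Lipschitz constants of $\mathcal G$ and $F$ are at most $\prod_i\|A_i\|$ and $1+2^d\prod_i\|A_i\|^2$, respectively. These have finite moments of all orders, which verifies the integrability hypothesis in each use of Lemma 1 below.

*Proof of Theorem 1.* By A4 we may condition on $\epsilon$ and treat it as fixed. Set

$$\rho=15\cdot2^d\sqrt{n_0/n_d}\,\|\epsilon\|,\qquad r_j=\alpha^jR+\frac{\theta\rho}{1-\alpha}.$$

These radii are deterministic, with $r_0\ge R$ and $r_{j+1}=\alpha r_j+\theta\rho$. By Lemmas 1 and 2,

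$$\|2^d\tilde A_d^\intercal\epsilon\|_{L^p}\le\frac\rho2,\qquad\|\omega_F(x^*,r_j)\|_{L^p}\le\frac{r_j}4,\qquad\|\omega_{\mathcal G}(x^*,r_j)\|_{L^p}\le\frac{3r_j}2.$$

By Markov's inequality, a nonnegative variable exceeds twice its $L^p$ norm with probability at most $2^{-p}$. So with probability at least $1-(2k+2)2^{-p}$, all of the following $2k+2$ inequalities hold:

$$\|2^d\tilde A_d^\intercal\epsilon\|\le\rho,\qquad\omega_F(x^*,r_j)\le\frac{r_j}2\quad(0\le j<k),\qquad\omega_{\mathcal G}(x^*,r_j)\le3r_j\quad(0\le j\le k).$$

On this event, if $j<k$ and $\|x^j-x^*\|\le r_j$, then (4) gives

$$\|x^{j+1}-x^*\|\le|1-\theta|\,r_j+\tfrac\theta2r_j+\theta\rho=r_{j+1}.$$

Since $\|x^0-x^*\|\le r_0$, induction yields $\|x^j-x^*\|\le r_j$ for all $j\le k$. Consequently $\|\mathcal G(x^j)-\mathcal G(x^*)\|\le3r_j$. These are the two claimed bounds. $\square$

*Proof of Lemma 2.* By A3′, $\sum_{i\ge1}\sqrt{n_0/n_i}\le\frac1{20}$, so $\sum_{i\ge1}p/n_i\le\frac1{20}$. In particular $p\le n_i$ for $i\ge1$, and

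$$\kappa:=\prod_{i=1}^d\sqrt{1+2p/n_i}\le e^{1/20}<\tfrac98.$$

Fix $u\in\mathbb R^{n_0}$, and put $a_i=\tilde A_iu$ and $b_i=\mathcal G_i(x)-\mathcal G_i(z)$. Then $a_i=A_ia_{i-1}$ and $\|b_i\|\le\|A_ib_{i-1}\|$, and $A_i$ is independent of $(a_{i-1},b_{i-1})$. Repeated use of Lemma 3 with $q=2p$ gives

$$\|a_i\|_{L^{2p}}\le\kappa\|u\|,\qquad\|b_i\|_{L^{2p}}\le\kappa\|x-z\|\qquad(0\le i\le d). \tag{6}$$

(a) This follows from (6) with $i=d$.

(b) Write $D_i=\langle a_i,b_i\rangle-\frac12\langle a_{i-1},b_{i-1}\rangle$. Then

$$\langle u,F(x)-F(z)\rangle=\langle a_0,b_0\rangle-2^d\langle a_d,b_d\rangle=-\sum_{i=1}^d2^iD_i. \tag{7}$$

Condition on $A_1,\dots,A_{i-1}$ and apply Lemma 4 to $A_i$, with $a=a_{i-1}$, $v=\mathcal G_{i-1}(x)$ and $w=\mathcal G_{i-1}(z)$. Take $p$-th powers, average over the earlier layers, and use the Cauchy–Schwarz inequality. This gives

$$\|D_i\|_{L^p}\le C_1\sqrt{p/n_i}\;\|a_{i-1}\|_{L^{2p}}\|b_{i-1}\|_{L^{2p}}. \tag{8}$$

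By (6), (7), (8) and the triangle inequality in $L^p$,

$$\|\langle u,F(x)-F(z)\rangle\|_{L^p}\le\sqrt{20}\,\kappa^2C_1\delta\,\|u\|\|x-z\|\le6C_1\delta\,\|u\|\|x-z\|. \tag{9}$$

Thus Lemma 1 applies to the linear map $f(u)=\langle u,F(x)-F(z)\rangle$ with $K=6C_1\delta\|x-z\|$. Since $\omega_f(0,1)=\|F(x)-F(z)\|$ and $C_1\delta\le\frac1{50}$,

$$\|F(x)-F(z)\|_{L^p}\le8C_1\delta\|x-z\|\le\tfrac3{16}\|x-z\|.$$

(c) The matrix $A_i^\intercal$ has $n_{i-1}$ rows and entries of variance $1/n_i$. Apply Lemma 3 with $q=p$ to $A_d^\intercal,\dots,A_1^\intercal$ in turn:

$$\|\tilde A_d^\intercal\epsilon\|_{L^p}\le\|\epsilon\|\prod_{i=1}^d\sqrt{\frac{n_{i-1}+p}{n_i}}=\|\epsilon\|\sqrt{\frac{21n_0}{n_d}}\prod_{i=1}^{d-1}\sqrt{1+\frac p{n_i}}\le\sqrt{21}\,\kappa\sqrt{\frac{n_0}{n_d}}\,\|\epsilon\|.$$

Since $\sqrt{21}\,\kappa<6$, this proves (c). $\square$
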